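\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm f}}
\newcommand{\Vf}{V_{\mathrm f}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Jav}{\bar{\mathcal{J}}}
\newcommand{\Sw}{\Sigma_{\mathrm w}}
\allowdisplaybreaks

\begin{document}
\title{Predictive control for contracting stochastic systems:\\ Near-optimal cost under noise of small variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
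We study the average quadratic cost of nonlinear stochastic model predictive control with hard input constraints and chance constraints. The noise is independent with zero mean, and only a covariance bound with trace $s$ is known.
For Lipschitz dynamics with a global quadratic terminal cost, K\"ohler and Zeilinger proved a cost bound of order $\sqrt s$ as $s\to0$.
First, we reduce this to order $s$ for the same controller if the terminal set contains a neighbourhood of the origin, a condition that cannot be omitted.
Then, for contracting systems with additive noise, we suspend the nominal state constraints for a computable time after a large disturbance. This preserves recursive feasibility and the chance constraints without further tightening.
If, in addition, the origin is interior to the input set and the Jacobian is Lipschitz near the origin, a horizon of order $\log(1/s)$ brings the cost within $O(s^{3/2})$ of the best causal policy, uniformly over the noise distributions.
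Examples show that no policy knowing only the covariance can improve this order for time-varying distributions, and that the original controller can exceed the optimal cost by an arbitrarily large factor.
\end{abstract}

\section{Introduction}
Model predictive control (MPC) approximates a constrained infinite-horizon control problem by a sequence of finite-horizon problems~\cite{rawlings}.
In stochastic MPC (SMPC), the state constraints only have to hold with a prescribed probability, which makes it possible to treat unbounded noise.
K\"ohler and Zeilinger~\cite{KZ} showed that, for nonlinear systems, a covariance bound and a deterministic online problem suffice to obtain closed-loop guarantees.
This paper asks how close such a controller can come to the optimal cost.

\subsection{Related work}
Let $s$ be the trace of the covariance bound. Two issues determine the answer:
\begin{enumerate}
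\item How much is lost by optimizing noise-free predictions?
\item How much is lost by constraining a nominal state that a large disturbance has separated from the true state?
\end{enumerate}

\textit{Cost bounds:}
For linear systems, indirect-feedback SMPC~\cite{hewing} has an average cost of order $s$. It is optimal on average if the linear quadratic regulator serves as tube controller and meets the probabilistic constraints in stationarity~\cite{schiessl26}.
For nonlinear systems, \cite[Thm.~2]{KZ} bounds the average cost by a $\mathcal K_\infty$ function of $s$. The function in that proof has order $\sqrt s$ for small $s$, and it grows exponentially with the horizon when the Lipschitz constant exceeds one.
Liu, Ma, and Chen~\cite{liu} equip the same scheme with sharper tubes for sub-Gaussian noise. They bound the difference between true and nominal Lipschitz costs by a multiple of the standard deviation. Neither nonlinear result compares the controller with the optimal policy.

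Such comparisons exist for schemes that solve stochastic optimal control problems with a known distribution~\cite{schiessl24}.
For nominal MPC, Messerer et al.~\cite{messerer} prove a loss of order $s^2$. They consider a smooth unconstrained finite-horizon problem with regular minimizers, and they scale one compactly supported distribution.
A variance bound also admits disturbances of size one that occur with probability $s$. These reach the nonlinearities and the constraints however small $s$ is. Robustness of MPC to large, infrequent disturbances is studied in~\cite{mcallister}, and constraint tightening for linear systems with heavy tails in~\cite{ye}.

\textit{Online relaxation of constraints:}
The reconditioning methods of Wang and Gros~\cite{wang} and Bartos et al.~\cite{bartos} adapt the admissible risk to the observed disturbances, and our relaxation builds on this idea. These methods evaluate conditional probabilities online, and their tractable versions concern linear systems. Another relaxation for linear systems is given in~\cite{fiacchini}.
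We use Ville's maximal inequality~\cite{ville} instead. Its application to stochastic Lyapunov functions is classical~\cite{kushner}.

\subsection{Contribution}
We strengthen \cite[Thm.~2]{KZ} in three steps:
\begin{itemize}
\item Under its hypotheses, and with the origin interior to the terminal set, we prove a pathwise energy bound and hence an average cost of order $s$ (Thm.~\ref{thm:linear}).
\item For contracting systems with additive noise, this bound is uniform in the horizon $N$. Moreover, the tightening in~\cite{KZ} already permits suspending the constraints after large disturbances (Thm.~\ref{thm:release}).
\item If also $0$ is interior to the input set and the Jacobian has modulus of continuity $\omega$ at the origin, the resulting scheme is within $Cs(\omega(\sqrt s)+\mu^N)$ of the optimal average cost, where $\mu<1$ (Thm.~\ref{thm:optimal}).
\end{itemize}
Under all of these conditions, with a Lipschitz Jacobian and $N$ of order $\log(1/s)$, the closed loop has the following properties:
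\begin{enumerate}[label=P\arabic*)]
\item The online problem stays feasible;\label{P1}
\item The chance constraints hold at all times;
\item The average cost is $O(s)$;\label{P3}
\item The average cost exceeds the optimum by $O(s^{3/2})$.\label{P4}
\end{enumerate}
Three examples show that the suspension of constraints is needed, that the exponent $3/2$ is optimal for policies that know only the covariance, and that the condition on the terminal set cannot be dropped (Prop.~\ref{prop:norelease}--\ref{prop:interior}).

\subsubsection*{Outline}
Section~\ref{sec:setup} states the problem, Section~\ref{sec:smpc} analyses the scheme, and Section~\ref{sec:release} constructs the rule for suspending constraints. Near-optimality is proved in Section~\ref{sec:optimal}. The algorithm (Sec.~\ref{sec:alg}), a discussion (Sec.~\ref{sec:disc}), examples (Sec.~\ref{sec:ex}), and conclusions (Sec.~\ref{sec:concl}) follow. The Appendix treats terminal sets with empty interior.

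\subsubsection*{Notation}
We write $\I_{[a,b]}$ for the integers in $[a,b]$, $w(a:b)$ for $(w(a),\dots,w(b))$, and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, $\|x\|_M^2=x^\top Mx$, and $\oplus$ is the Minkowski sum. The Jacobian of $g$ with respect to all arguments is $Dg$.

\section{Problem formulation}
\label{sec:setup}
The setting is that of~\cite{KZ}. The measured state $x(k)\in\R^n$ obeys
\begin{align}
\label{eq:sys}
x(k+1)=f(x(k),u(k),w(k)),\quad x(0)=x_0,
\end{align}
with noise $w(k)\in\R^q$ and inputs in a compact set $\U\subseteq\R^m$.
A causal policy $\pi$ is a sequence of measurable maps $u(k)=\pi_k(w(0:k-1))\in\U$.
\begin{assumption}[Noise]
\label{asm:noise}
The vectors $w(k)$ are independent, with $\E[w(k)]=0$ and $\E[w(k)w(k)^\top]\preceq\Sw$. We set $s:=\operatorname{tr}(\Sw)>0$.
\end{assumption}
The distributions are unknown to the controller and may change with $k$.
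For a closed set $\X$ and $p\in(0,1)$, we require
\begin{align}
\label{eq:chance}
\Pr[x(k)\in\X]\ge p\quad\text{for all }k\ge0.
\end{align}
\begin{assumption}[Regularity]
\label{asm:reg}
The map $f$ is Lipschitz, $f(0,0,0)=0$, and $0\in\U$. The stage and terminal costs are $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ and $\Vf(x)=\|x\|_P^2$, with $Q,R,P\succ0$.
\end{assumption}
Let $g(x,u):=f(x,u,0)$, and let $\phi_i(x,\mathbf u)$ be the state reached from $x$ after $i$ steps of $g$ with inputs $\mathbf u_0,\mathbf u_1,\dots$. The noise-free cost over $N$ steps is
\[
\J_N(x,\mathbf u):=\sum_{i=0}^{N-1}\ell(\phi_i(x,\mathbf u),\mathbf u_i)+\Vf(\phi_N(x,\mathbf u)).
\]
For a policy $\pi$, abbreviate $\ell(k)=\ell(x(k),u(k))$ and define
\[
\Lc_T^\pi:=\sum_{k=0}^{T-1}\ell(k),\qquad \Jav^\pi:=\limsup_{T\to\infty}\frac1T\E[\Lc^\pi_T].
\]
We omit the superscript for the SMPC policy. The benchmark is
\begin{align}
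\label{eq:opt}
\Jav^\star:=\inf\{\Jav^\pi\mid \pi\text{ causal and \eqref{eq:chance} holds}\}.
\end{align}
The policies in~\eqref{eq:opt} may be tailored to the true distributions.
\begin{remark}[Constants]
\label{rk:const}
The letter $C$ denotes positive constants that may change from line to line. They depend only on $f,\U,Q,R,P,p$ and on the quantities $\alpha,\mu,\underline M,\overline M,\rho,c_{\mathrm w},\omega$, once these have been introduced. They do not otherwise depend on $\Sw$, and never on $N$, $T$, $x_0$, or the distributions.
\end{remark}

\section{SMPC with release times}
\label{sec:smpc}
As in~\cite{hewing,KZ}, tightened constraints act on the nominal state
\begin{align}
\label{eq:nominal}
z(k+1)=g(z(k),u(k)),\quad z(0)=x_0.
\end{align}
We add a \emph{release time} $\tau(k)$: at time $k$, the state constraints for times before $\tau(k)$ are not imposed.
\begin{assumption}[Tightening and release times]
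\label{asm:prs}
The integers $0=\tau(0)\le\tau(1)\le\dots$ are measurable functions of the states and inputs observed so far. There are sets $\mathbb D_k$ and closed sets $\bar\X_k$ with $\bar\X_k\oplus\mathbb D_k\subseteq\X$ such that, for every causal policy and all $k\ge0$,
\begin{align}
\label{eq:prs}
\Pr[\tau(k)\le k\text{ and }x(k)-z(k)\in\mathbb D_k]\ge p.
\end{align}
\end{assumption}
For $\tau\equiv0$, this follows from the probabilistic reachable sets in \cite[Asm.~3--4]{KZ}.
\begin{assumption}[Terminal ingredients]
\label{asm:term}
The set $\Xf$ is closed, and
\begin{enumerate}[label=\alph*)]
\item $g(x,0)\in\Xf$ for all $x\in\Xf$;\label{ta}
\item $\Xf\subseteq\bar\X_k$ for all $k\ge0$;
\item $\Vf(g(x,0))\le\Vf(x)-\ell(x,0)$ for all $x\in\R^n$;\label{tc}
\item $\{x\mid\Vf(x)\le\alpha\}\subseteq\Xf$ for some $\alpha>0$.\label{td}
\end{enumerate}
\end{assumption}
Conditions \ref{ta}--\ref{tc} are \cite[Asm.~5]{KZ}, where the decrease condition at $x=0$ forces the terminal input to be zero.
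Condition~\ref{td} is additional. If $0$ is interior to $\bigcap_k\bar\X_k$, it can always be met by adding a small sublevel set of $\Vf$ to $\Xf$.

Fix $\mu\in(0,1)$ with $Q\succeq(1-\mu)P$, so that $\Vf(g(x,0))\le\mu\Vf(x)$. For $j\in\mathbb Z$, let
\[
\Xf^{j}:=\Xf\cup\{x\mid\Vf(x)\le\alpha\mu^{-j}\}.
\]
These sets increase with $j$, equal $\Xf$ for $j\le0$, and satisfy $g(\Xf^j,0)\subseteq\Xf^{j-1}$.
The online problem, with horizon $N\ge1$, is
\begin{subequations}
\label{eq:smpc}
\begin{align}
\J_N^\star(k):=\min_{\mathbf u\in\U^N}~&\J_N(x(k),\mathbf u)\\
\text{s.t. }&\phi_{i-k}(z(k),\mathbf u)\in\bar\X_i\\
&\quad\text{for }i\in\I_{[k,k+N-1]},\ i\ge\tau(k),\nonumber\\
&\phi_N(z(k),\mathbf u)\in\Xf^{\tau(k)-k-N}.
\end{align}
\end{subequations}
Its feasible set is compact. We fix a measurable selection of minimizers and apply the first input to~\eqref{eq:sys} and~\eqref{eq:nominal}.
For $\tau\equiv0$, this is exactly the controller of \cite[Thm.~2]{KZ}. Since $\tau(0)=0$, the feasible initial states are the same for every choice of $\tau$.

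Let $L_i$ be the smallest Lipschitz constant of $\phi_i(\cdot,\mathbf u)$ that is valid for all $\mathbf u\in\U^i$, and put $\Lambda_N:=\sum_{i=0}^NL_i<\infty$.
\begin{theorem}
\label{thm:linear}
Let Assumptions~\ref{asm:noise}--\ref{asm:term} hold, and let Problem~\eqref{eq:smpc} be feasible at $k=0$. Then it is feasible at all times, and the closed loop satisfies~\eqref{eq:chance}. For every noise realization and every $T\ge0$,
\begin{align}
\label{eq:gain}
\Lc_T\le2\J_N^\star(0)+C\Lambda_N^2\sum_{k=0}^{T-1}\|w(k)\|^2.
\end{align}
In particular, $\Jav\le C\Lambda_N^2s$.
\end{theorem}
\begin{proof}
\textbf{Recursive feasibility:}
Let $\mathbf u^\star$ be the minimizer at time $k$, let $z_{\mathrm f}=\phi_N(z(k),\mathbf u^\star)$, and take $\mathbf u^+=(\mathbf u^\star_1,\dots,\mathbf u^\star_{N-1},0)$ at time $k+1$.
Since $\tau(k+1)\ge\tau(k)$, each constraint with $i<k+N$ was already imposed at time $k$.
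If the constraint with $i=k+N$ is imposed, then $\tau(k)\le k+N$ and $z_{\mathrm f}\in\Xf\subseteq\bar\X_{k+N}$.
Finally, $g(z_{\mathrm f},0)\in\Xf^{\tau(k)-k-N-1}\subseteq\Xf^{\tau(k+1)-(k+1)-N}$.

\textbf{Chance constraints:}
If $\tau(k)\le k$, then $z(k)\in\bar\X_k$. Hence the event in~\eqref{eq:prs} implies $x(k)\in\X$.

\textbf{Cost bound:}
We bound \textbf{(i)} the nominal state by the accumulated cost and \textbf{(ii)} the predictions by the current states, and then \textbf{(iii)} sum the one-step decrease.

\textbf{(i):} Lipschitz continuity and the choice of $\mu$ give
\begin{align}
\label{eq:iss}
\|f(x,u,w)\|_P\le\sqrt\mu\,\|x\|_P+C(\|u\|+\|w\|).
\end{align}
Iterating~\eqref{eq:iss} along~\eqref{eq:nominal} and using Young's convolution inequality yields, for $T\ge1$,
\begin{align}
\label{eq:zsum}
\sum_{k=0}^{T-1}\|z(k)\|^2\le C\Big(\|x_0\|^2+\sum_{k=0}^{T-1}\|u(k)\|^2\Big)\le C\Lc_T.
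\end{align}
Thus $b(k):=\|x(k)\|+\|z(k)\|$ satisfies $\sum_{k<T}b(k)^2\le C\Lc_T$.

\textbf{(ii):} If $\Vf(z(k))\le\alpha$, the zero sequence is feasible. Assumption~\ref{asm:term}\ref{tc} then gives $\J_N^\star(k)\le\Vf(x(k))$, so $\max_i\|\mathbf u_i^\star\|\le C\|x(k)\|$.
If $\Vf(z(k))>\alpha$, compactness of $\U$ gives $\max_i\|\mathbf u_i^\star\|\le C\|z(k)\|$.
With $y=g(x(k),u(k))$, both cases and~\eqref{eq:iss} imply
\begin{align}
\label{eq:predbound}
\|\phi_i(y,\mathbf u^+)\|\le Cb(k),\quad i\in\I_{[0,N]}.
\end{align}

\textbf{(iii):} By Assumption~\ref{asm:term}\ref{tc}, $\J_N(y,\mathbf u^+)\le\J_N^\star(k)-\ell(k)$.
Replacing $y$ by $x(k+1)$ moves the $i$th predicted state by at most $CL_i\|w(k)\|$. Expanding the squares and using~\eqref{eq:predbound} gives
\begin{align*}
\J_N^\star(k+1)\le{}&\J_N^\star(k)-\ell(k)+C\Lambda_Nb(k)\|w(k)\|\\
&+C\Lambda_N^2\|w(k)\|^2.
\end{align*}
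Let $W=\sum_{k<T}\|w(k)\|^2$. Summation, the Cauchy--Schwarz inequality, and step (i) yield
\begin{align*}
\Lc_T&\le\J_N^\star(0)+C\Lambda_N\sqrt{\Lc_TW}+C\Lambda_N^2W\\
&\le\J_N^\star(0)+\tfrac12\Lc_T+C\Lambda_N^2W.
\end{align*}
This is~\eqref{eq:gain}. The last claim follows from $\E[W]\le Ts$.
\end{proof}
The order $s$ cannot be lowered. If the noise enters as $Gw$ and has covariance $\Sw$, every policy has average cost at least $\operatorname{tr}(QG\Sw G^\top)$. The next two sections address the factor in front of $s$.

\section{Release times from stochastic contraction}
\label{sec:release}
From here on, we use the structure on which the design in~\cite{KZ} is based.
\begin{assumption}[Contraction]
\label{asm:contr}
We have $f(x,u,w)=g(x,u)+Gw$. There are a continuous function $V_\delta$, matrices $\underline M,\overline M\succ0$, and constants $\rho\in(0,1)$ and $0<\bar w\le c_{\mathrm w}s$ such that, for all $x,z\in\R^n$, $u\in\U$, and $k\ge0$,
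\begin{subequations}
\label{eq:contr}
\begin{align}
\label{eq:ca}
\|x-z\|_{\underline M}^2\le V_\delta(x,z)&\le\|x-z\|_{\overline M}^2,\\
\label{eq:cb}
V_\delta(g(x,u),g(z,u))&\le\rho V_\delta(x,z),\\
\label{eq:cc}
\E[V_\delta(f(x,u,w(k)),g(z,u))]&\le\rho V_\delta(x,z)+\bar w.
\end{align}
\end{subequations}
\end{assumption}
A sufficient condition is \cite[Thm.~3]{KZ}. Let $g$ be continuously differentiable, and let a metric $\underline M\preceq M(x)\preceq\overline M$ be constant along the range of $G$ and satisfy $(\partial_xg)^\top M(g(x,u))\,\partial_xg\preceq\rho M(x)$ on $\R^n\times\U$. Then its Riemannian energy satisfies~\eqref{eq:contr} with $\bar w=\operatorname{tr}(\Sw G^\top\overline MG)$, where~\eqref{eq:cb} is the noise-free case. For constant $M$, the energy is $\|x-z\|_M^2$.

Let $\bar\delta:=\bar w/(1-\rho)$. We keep the sets of \cite[Thm.~4]{KZ},
\begin{align}
\label{eq:D}
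\mathbb D_k:=\{e\mid\|e\|_{\underline M}^2\le\sigma_k\},\quad\sigma_k:=\frac{(1-\rho^k)\bar\delta}{1-p}.
\end{align}
With $\delta(j):=V_\delta(x(j),z(j))$, the quantity
\[
\Delta_{i|j}:=\rho^{i-j}\delta(j)+(1-\rho^{i-j})\bar\delta,\quad i\ge j,
\]
bounds the expectation of $\delta(i)$ given the data at time $j$. We drop the constraint for time $i$ permanently once this bound exceeds $\sigma_i$:
\begin{align}
\label{eq:tau}
\tau(k):=\max_{j\in\I_{[0,k]}}\min\{i\ge j\mid\Delta_{i|j}\le\sigma_i\}.
\end{align}
\begin{theorem}
\label{thm:release}
Let Assumptions~\ref{asm:noise}, \ref{asm:reg}, and~\ref{asm:contr} hold. Then \eqref{eq:D}--\eqref{eq:tau} satisfy Assumption~\ref{asm:prs} for any closed sets $\bar\X_k$ with $\bar\X_k\oplus\mathbb D_k\subseteq\X$. Furthermore, $\Lambda_N\le C$, and
\begin{align}
\label{eq:quiet}
\rho^{t-j}\delta(j)\le Cs\quad\text{for all }j\le k,\ t\ge\tau(k).
\end{align}
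\end{theorem}
\begin{proof}
\textbf{Part I:} We have
\begin{align}
\label{eq:diff}
\Delta_{i|j}-\sigma_i=\rho^{i-j}\Big(\delta(j)-\bar\delta+\frac{\rho^j\bar\delta}{1-p}\Big)-\frac{p\bar\delta}{1-p}.
\end{align}
The bracket does not depend on $i$. Hence~\eqref{eq:diff} is negative for large $i$, and once it is nonpositive it stays so as $i$ increases.
Therefore $\tau(k)$ is finite and nondecreasing, with $\tau(0)=0$ and $\tau(k)\ge k$. For $t\ge k$,
\begin{align}
\label{eq:equiv}
\tau(k)\le t\iff\Delta_{t|j}\le\sigma_t\text{ for all }j\in\I_{[0,k]}.
\end{align}
Since $\sigma_t\le Cs$, this proves~\eqref{eq:quiet}.
Also, \eqref{eq:ca}--\eqref{eq:cb} give $L_i\le C\rho^{i/2}$, so $\Lambda_N\le C$.

\textbf{Part II:} Condition~\eqref{eq:prs} is trivial for $k=0$. Fix $k\ge1$ and a causal policy. For $j<k$, independence and~\eqref{eq:cc} give
\begin{align*}
&\E[\Delta_{k|j+1}\mid w(0:j-1)]\\
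&\le\rho^{k-j-1}(\rho\delta(j)+\bar w)+(1-\rho^{k-j-1})\bar\delta=\Delta_{k|j}.
\end{align*}
Thus $(\Delta_{k|j})_{j=0}^k$ is a nonnegative supermartingale with initial value $(1-p)\sigma_k$.
Ville's inequality~\cite{ville} states that $\Pr[\max_jY_j\ge c]\le\E[Y_0]/c$ for any such process $Y$ and any $c>0$.
By~\eqref{eq:equiv}, $\Pr[\tau(k)\le k]\ge p$.
On this event, $\delta(k)=\Delta_{k|k}\le\sigma_k$, so $x(k)-z(k)\in\mathbb D_k$ by~\eqref{eq:ca}.
\end{proof}
In~\cite{KZ}, the sets~\eqref{eq:D} come from Markov's inequality for the last term $\Delta_{k|k}$. The maximal inequality controls all terms with the same constant, which is why no further tightening is needed. The bound $\Lambda_N\le C$ also applies to the original controller with $\tau\equiv0$.

\section{Near-optimal closed-loop cost}
\label{sec:optimal}
We first show that the optimal costs of successive disturbances nearly add up (Sec.~\ref{sec:add}). We then show that the remaining constraints do not obstruct the optimal response to them (Sec.~\ref{sec:inactive}). The comparison with arbitrary policies follows (Sec.~\ref{sec:compare}).
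\begin{assumption}[Local smoothness]
\label{asm:smooth}
The origin is interior to $\U$. Near the origin, $g$ is continuously differentiable and $\|Dg(\xi)-Dg(0)\|\le\omega(\|\xi\|)$, where $\xi=(x,u)$. The function $\omega:\R_{\ge0}\to\R_{\ge0}$ is continuous, concave, nondecreasing, and vanishes exactly at $0$.
\end{assumption}
Every continuously differentiable $g$ has such a modulus, and a locally Lipschitz Jacobian allows a linear one. Concavity gives
\begin{align}
\label{eq:omega}
\omega(cr)\le(1+c)\,\omega(r),\quad c,r\ge0.
\end{align}

\subsection{Deterministic value function}
\label{sec:add}
Let $V_j(x):=\min_{\mathbf u\in\U^j}\J_j(x,\mathbf u)$, with $V_0=\Vf$. These problems have no state constraints. The next lemma collects standard dynamic programming estimates, cf.~\cite{rawlings,grune}.
\begin{lemma}
\label{lem:value}
Let Assumptions~\ref{asm:reg}, \ref{asm:term}, and~\ref{asm:contr} hold. Then $V_j$ decreases to a function $V_\infty$ with
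\begin{align}
\label{eq:bellman}
&V_\infty(x)=\min_{u\in\U}\{\ell(x,u)+V_\infty(g(x,u))\},\\
\label{eq:tail}
&0\le V_N(x)-V_\infty(x)\le C\mu^N\|x\|^2.
\end{align}
For $0\le j\le\infty$, we have $\|x\|_Q^2\le V_j(x)\le\|x\|_P^2$ and
\begin{align}
\label{eq:lip}
\big|\sqrt{V_j(x)}-\sqrt{V_j(x')}\big|\le C\|x-x'\|.
\end{align}
If $u$ is an optimal first input for $V_j(x)$, $1\le j\le\infty$, then
\begin{align}
\label{eq:decay}
V_{j-1}(g(x,u))=V_j(x)-\ell(x,u)\le\mu V_j(x).
\end{align}
\end{lemma}
\begin{proof}
Let $j$ be finite. By Assumption~\ref{asm:term}\ref{tc}, appending a zero input does not increase the cost, and $P\succeq Q$. This gives monotonicity and the quadratic bounds.
Relation~\eqref{eq:decay} follows from the principle of optimality and $\ell(x,u)\ge(1-\mu)\Vf(x)\ge(1-\mu)V_j(x)$.
The number $\sqrt{\J_j(x,\mathbf u)}$ is a weighted Euclidean norm of the predicted states and inputs. It is therefore Lipschitz in $x$ with constant $C\Lambda_j\le C$, and minimizing over $\mathbf u$ gives~\eqref{eq:lip}.

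For $j\ge N$, truncate a minimizer for $V_j(x)$ after $N$ steps, at the state $x_N$. Then~\eqref{eq:decay} yields
\[
V_N(x)-V_j(x)\le\Vf(x_N)\le\frac{V_{j-N}(x_N)}{1-\mu}\le\frac{\mu^N\Vf(x)}{1-\mu},
\]
which proves~\eqref{eq:tail}. The convergence is thus locally uniform. Since $\U$ is compact, the dynamic programming recursion passes to the limit~\eqref{eq:bellman}, and the claims for $j=\infty$ follow.
\end{proof}
Near the origin, $V_\infty$ is approximated by the Riccati solution of the linearization, as in the classical local theory~\cite{lukes}. We need a consequence that holds for disturbances of every size.
\begin{lemma}
\label{lem:add}
Let Assumptions~\ref{asm:noise}, \ref{asm:reg}, and \ref{asm:term}--\ref{asm:smooth} hold, and put $v_k:=\E[V_\infty(Gw(k))]$. For all $y\in\R^n$ and $k\ge0$,
\begin{align}
\label{eq:add}
&\big|\E[V_\infty(y+Gw(k))]-V_\infty(y)-v_k\big|\nonumber\\
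&\qquad\le C\omega(\sqrt s)\,(s+\|y\|^2).
\end{align}
\end{lemma}
\begin{proof}
\textbf{Part I:} Write $Dg(0)=(A,B)$. Linearizing $\Vf(g(x,0))\le\mu\Vf(x)$ shows that $A$ is Schur stable. The Riccati equation for $(A,B,Q,R)$ therefore has a solution $S\succ0$, with gain $K$ and $H=R+B^\top SB$, such that
\begin{align}
\label{eq:square}
\ell(x,u)+\|Ax+Bu\|_S^2-\|x\|_S^2=\|u-Kx\|_H^2.
\end{align}
Setting $u=Kx$ shows that $A+BK$ is a strict contraction in $\|\cdot\|_S$.
Let $h(x):=V_\infty(x)-\|x\|_S^2$. We claim that
\begin{align}
\label{eq:h}
|h(x')-h(x)|\le Cr\,\omega(r)\|x'-x\|,
\end{align}
where $r=\max\{\|x\|,\|x'\|\}$.
For any fixed $r_0>0$, the case $r\ge r_0$ follows from~\eqref{eq:lip} and $\omega(r)\ge\omega(r_0)>0$.

Let $r<r_0$, and let $\xi_i=(x_i,u_i)$ be generated from $x$ by minimizers in~\eqref{eq:bellman}. By~\eqref{eq:decay}, $\|\xi_i\|\le C\mu^{i/2}r$.
Generate $\xi_i'=(x_i',u_i')$ from $x'$ by
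\[
u_i'=u_i+K(x_i'-x_i),\qquad x_{i+1}'=g(x_i',u_i').
\]
By the mean value inequality, there are $\theta<1$ and a ball $\mathbb B\subseteq\R^n\times\U$ around the origin, on which Assumption~\ref{asm:smooth} applies, such that $\xi_i,\xi_i'\in\mathbb B$ implies $\|x_{i+1}'-x_{i+1}\|_S\le\theta\|x_i'-x_i\|_S$.
For small $r_0$, induction shows that both sequences stay in $\mathbb B$, with
\[
\|\xi_i'-\xi_i\|\le C\theta^i\|x'-x\|,\qquad\|\xi_i'\|\le Cr.
\]
In particular, the inputs $u_i'$ are admissible.

The function $\chi(\xi):=\|g(\xi)\|_S^2-\|Dg(0)\xi\|_S^2$ satisfies $\|D\chi(\xi)\|\le C\|\xi\|\omega(\|\xi\|)$ on $\mathbb B$. By~\eqref{eq:bellman} and~\eqref{eq:square},
\[
h(x_i')\le\|u_i'-Kx_i'\|_H^2+\chi(\xi_i')+h(x_{i+1}'),
\]
and the same relation holds with equality along $\xi_i$.
The squared terms agree, because $u_i'-Kx_i'=u_i-Kx_i$. Both trajectories tend to zero, so subtracting and summing gives
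\[
h(x')-h(x)\le\sum_{i\ge0}|\chi(\xi_i')-\chi(\xi_i)|\le Cr\,\omega(r)\|x'-x\|,
\]
where we used~\eqref{eq:omega}. Exchanging $x$ and $x'$ proves~\eqref{eq:h}.

\textbf{Part II:} Let $y,d\in\R^n$ with $\|y\|\le\|d\|$. Applying~\eqref{eq:h} to the pairs $(y+d,d)$ and $(y,0)$ gives
\[
|h(y+d)-h(y)-h(d)|\le C\|y\|\|d\|\,\omega(\|d\|).
\]
By symmetry and~\eqref{eq:omega}, the left side is bounded for all $y,d$ by
\[
C\omega(\sqrt s)\,\|y\|\|d\|\Big(1+\frac{\|y\|+\|d\|}{\sqrt s}\Big).
\]
For $d=Gw(k)$, the expectation of this bound is at most $C\omega(\sqrt s)\|y\|(\sqrt s+\|y\|)$.
The quadratic part of $V_\infty$ contributes $\E[2y^\top Sd]=0$. This proves~\eqref{eq:add}.
\end{proof}

\subsection{Effect of the remaining constraints}
\label{sec:inactive}
A constraint is imposed only if the preceding errors were small. By that time, the optimal response to older disturbances has decayed. The following proposition makes this precise.
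\begin{proposition}
\label{prop:inactive}
Let Assumptions~\ref{asm:noise}--\ref{asm:contr} hold with \eqref{eq:D}--\eqref{eq:tau}, and let Problem~\eqref{eq:smpc} be feasible at $k=0$. There are constants $\eta,s_0>0$, in the sense of Remark~\ref{rk:const}, with the following property. If $s\le s_0$ and $\|z(k_0)\|\le\eta$, then, for every noise realization,
\begin{align}
\label{eq:free}
\J_N^\star(k)=V_N(x(k))\quad\text{for all }k\ge k_0.
\end{align}
\end{proposition}
\begin{proof}
\textbf{Part I:} Let $k\ge k_0$, and suppose that the equality holds at the times $k_0,\dots,k-1$. It suffices to show that a minimizer $\tilde{\mathbf u}$ for $V_N(x(k))$ is feasible in~\eqref{eq:smpc}.
For $j\in\I_{[k_0,k+N]}$, let $\tilde x_j,\tilde z_j$ be the closed-loop states if $j\le k$, and their noise-free continuations under $\tilde{\mathbf u}$ if $j>k$.
Fix $i\in\I_{[k,k+N]}$ and set $t=\max\{i,\tau(k)\}$. We will prove
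\begin{align}
\label{eq:goal}
\mu^{(t-i)/2}\|\tilde z_i\|_P\le\sqrt\alpha.
\end{align}
For $i\ge\tau(k)$, this gives $\tilde z_i\in\Xf\subseteq\bar\X_i$. For $i=k+N<\tau(k)$, it gives the terminal constraint. Hence~\eqref{eq:goal} implies feasibility.

\textbf{Part II:} Let $\eta\le1$, and let $\nu\ge1$ be an integer chosen below. The constants $C$ in this proof do not depend on $\eta$ or $\nu$.
By~\eqref{eq:iss} and compactness of $\U$, $\|\tilde z_j\|\le C$ for all $j\in\I_{[k_0,k+N]}$.
If $t-i>\nu$, the left side of~\eqref{eq:goal} is thus at most $C\mu^{\nu/2}$.

Otherwise, $j_0:=\max\{k_0,t-\nu\}\le i$. Put $\epsilon:=\sqrt s\,\rho^{-\nu/2}$.
We have $\rho^{t-j}V_\delta(\tilde x_j,\tilde z_j)\le Cs$ for $j\le k$ by~\eqref{eq:quiet}, and then also for $j>k$ by~\eqref{eq:cb}. Therefore
\begin{align}
\label{eq:small}
\|\tilde x_j-\tilde z_j\|\le C\epsilon,\quad j\in\I_{[j_0,i]}.
\end{align}
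Subtracting~\eqref{eq:nominal} from~\eqref{eq:sys} and using Lipschitz continuity, we obtain $\|Gw(j)\|\le C\epsilon$ for $j\in\I_{[j_0,k-1]}$.

Define $Y_j:=V_N(\tilde x_j)$ for $j\le k$ and $Y_j:=V_{k+N-j}(\tilde x_j)$ for $j\ge k$. Then
\begin{align}
\label{eq:Y}
\sqrt{Y_{j+1}}\le\sqrt{\mu Y_j}+C\epsilon,\quad j\in\I_{[j_0,i-1]}.
\end{align}
For $j\ge k$, this follows from~\eqref{eq:decay}. For $j<k$, the input $u(j)$ is optimal for $V_N(x(j))$ by the induction hypothesis, and we combine~\eqref{eq:decay}, $V_N\le V_{N-1}$, and~\eqref{eq:lip}.
Iterating~\eqref{eq:Y}, and using~\eqref{eq:small} and the quadratic bounds at both ends, yields
\[
\mu^{(t-i)/2}\|\tilde z_i\|_P\le C\big(\mu^{(t-j_0)/2}\|\tilde z_{j_0}\|+\epsilon\big).
\]
Either $j_0=k_0$ or $t-j_0=\nu$. In all cases, the left side of~\eqref{eq:goal} is therefore at most
\[
C\big(\mu^{\nu/2}+\eta+\sqrt s\,\rho^{-\nu/2}\big).
\]
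Choosing first $\nu$ large, and then $\eta$ and $s_0$ small, gives~\eqref{eq:goal}.
\end{proof}

\subsection{Comparison with causal policies}
\label{sec:compare}
We can now prove the main result.
\begin{theorem}
\label{thm:optimal}
Let Assumptions~\ref{asm:noise}--\ref{asm:smooth} hold with \eqref{eq:D}--\eqref{eq:tau}, and let Problem~\eqref{eq:smpc} be feasible at $k=0$. Then it is feasible at all times, and the closed loop satisfies~\eqref{eq:chance}. For every causal policy $\pi$ and every $T\ge1$,
\begin{align}
\label{eq:regret}
\E[\Lc_T]\le{}&\E[\Lc_T^\pi]+CTs\big(\omega(\sqrt s)+\mu^N\big)\nonumber\\
&+C\big(1+\J_N^\star(0)\big).
\end{align}
Consequently,
\begin{align}
\label{eq:main}
0\le\Jav-\Jav^\star\le Cs\big(\omega(\sqrt s)+\mu^N\big).
\end{align}
\end{theorem}
\begin{proof}
Theorems~\ref{thm:linear} and~\ref{thm:release} give feasibility, \eqref{eq:chance}, and
\begin{align}
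\label{eq:apriori}
\E[\Lc_T]\le2\J_N^\star(0)+CTs.
\end{align}
For any constant $s_0>0$, this implies~\eqref{eq:regret} when $s>s_0$, since then $\omega(\sqrt s)\ge\omega(\sqrt{s_0})$. We may therefore assume $s\le s_0$, with $s_0$ from Proposition~\ref{prop:inactive}, and may reduce $s_0$ further. We may also assume $\E[\Lc_T^\pi]\le\E[\Lc_T]$.

\textbf{Part I: Cost identity.} Under any causal policy, \eqref{eq:iss} gives
\begin{align}
\label{eq:moment}
\sup_{k}\E[\|x(k)\|^2]\le C(1+\|x_0\|^2+s).
\end{align}
Let $y(k)=g(x(k),u(k))$, and define the Bellman residual
\[
\beta(k):=\ell(k)+V_\infty(y(k))-V_\infty(x(k)).
\]
We have $\|y(k)\|^2\le C\ell(k)$ and hence, using~\eqref{eq:bellman}, $0\le\beta(k)\le C\ell(k)$.
Since $y(k)$ is independent of $w(k)$, Lemma~\ref{lem:add} applies conditionally on $y(k)$. Summing over $k$ gives
\begin{align}
\label{eq:identity}
\E\Big[\sum_{k=0}^{T-1}\ell(k)\Big]={}&V_\infty(x_0)-\E[V_\infty(x(T))]\nonumber\\
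&+\sum_{k=0}^{T-1}\big(v_k+\E[\beta(k)]\big)+\mathcal E_T,
\end{align}
where $|\mathcal E_T|\le C\omega(\sqrt s)\big(Ts+\E[\sum_{k<T}\ell(k)]\big)$.
By~\eqref{eq:apriori}, $|\mathcal E_T|\le C\omega(\sqrt s)(Ts+\J_N^\star(0))$ for both the SMPC policy and $\pi$.

\textbf{Part II: Residuals of the SMPC policy.}
Let $k_0:=\inf\{k\mid\|z(k)\|\le\eta\}$ and $T_0:=\min\{k_0,T\}$.
The event $\{k<T_0\}$ is independent of $w(k)$, and $\eta^2T_0\le C\Lc_{T_0}$ by~\eqref{eq:zsum}. Evaluating the pathwise bound~\eqref{eq:gain} at $T_0$ gives
\begin{align*}
\E[\Lc_{T_0}]&\le2\J_N^\star(0)+Cs\,\E[T_0]\\
&\le2\J_N^\star(0)+Cs\eta^{-2}\E[\Lc_{T_0}].
\end{align*}
These expectations are finite. After reducing $s_0$, we obtain $\E[\Lc_{T_0}]\le4\J_N^\star(0)$.
For $k\ge k_0$, \eqref{eq:free}, \eqref{eq:decay}, and~\eqref{eq:tail} give
\begin{align*}
\beta(k)&\le\ell(k)+V_{N-1}(y(k))-V_\infty(x(k))\\
&=V_N(x(k))-V_\infty(x(k))\le C\mu^N\ell(k).
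\end{align*}
Using $\beta(k)\le C\ell(k)$ for $k<T_0$ and~\eqref{eq:apriori}, we conclude that
\begin{align}
\label{eq:residual}
\sum_{k=0}^{T-1}\E[\beta(k)]\le C\J_N^\star(0)+C\mu^NTs.
\end{align}

\textbf{Part III: Comparison.}
Subtract~\eqref{eq:identity} for $\pi$ from~\eqref{eq:identity} for the SMPC policy. The terms $v_k$ cancel, and the residuals of $\pi$ are nonnegative. The final value under $\pi$ has expectation at most $C(1+\J_N^\star(0))$, by~\eqref{eq:moment} and $\|x_0\|_Q^2\le\J_N^\star(0)$.
Together with~\eqref{eq:residual} and the bound on $\mathcal E_T$, this proves~\eqref{eq:regret}.
Dividing by $T$, taking the limit superior, and minimizing over $\pi$ gives the upper bound in~\eqref{eq:main}. The lower bound holds because the SMPC policy is admissible in~\eqref{eq:opt}.
\end{proof}
The policy $\pi$ in~\eqref{eq:regret} may know all distributions and may even violate the chance constraints. The proof uses no moments beyond the second, and it does not need convexity or unique minimizers.

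\section{Overall algorithm}
\label{sec:alg}
Algorithm~\ref{alg} summarizes the controller.
The offline design of \cite[Cor.~2]{KZ} can be kept. It uses a constant metric $M$, a multiple $P$ of $M$, and a sublevel set $\Xf$ of $\Vf$. Assumption~\ref{asm:term}\ref{td} then only asks that the level be positive, and all sets $\Xf^j$ are ellipsoids.
When $\Sw$ is scaled down, $M$, $\rho$, $P$, and $\alpha$ can be held fixed, and so can our constants.
By~\eqref{eq:diff}, updating $\tau$ takes one evaluation of $V_\delta$ and one logarithm.
\begin{algorithm}[h]
\caption{SMPC with release times}
\label{alg}
\begin{algorithmic}
\State \textbf{Offline:} Find $V_\delta,\rho,\bar w$ (Asm.~\ref{asm:contr}), tighten $\X$ by~\eqref{eq:D}, and choose $P,\Xf,\alpha,\mu$ (Asm.~\ref{asm:term}).
\State \textbf{Online:} Set $z(0)=x_0$.
\For{$k=0,1,\dots$}
\State Measure $x(k)$ and update $\tau(k)$ by~\eqref{eq:tau}.
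\State Solve~\eqref{eq:smpc} and apply the first input.
\State Propagate $z$ by~\eqref{eq:nominal}.
\EndFor
\end{algorithmic}
\end{algorithm}
\begin{corollary}
\label{cor}
Let the conditions of Theorem~\ref{thm:optimal} hold.
\begin{enumerate}[label=\alph*)]
\item If $\omega$ is linear and $N\ge\frac{\log(1/s)}{2\log(1/\mu)}$, then Algorithm~\ref{alg} has the properties \ref{P1}--\ref{P4}, with $\Jav\le\Jav^\star+Cs^{3/2}$.
\item If the noise is identically distributed, then $|\Jav^\star-\E[V_\infty(Gw(0))]|\le Cs\,\omega(\sqrt s)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part a) follows from Theorem~\ref{thm:optimal}, \eqref{eq:apriori}, and $\mu^N\le\sqrt s$.
In b), both terms lie in $[0,Cs]$, which settles the case $s>s_0$. For $s\le s_0$, \eqref{eq:main} and \eqref{eq:moment}--\eqref{eq:residual} give $|\Jav^\star-v_0|\le Cs(\omega(\sqrt s)+\mu^N)$. Appending zero inputs preserves feasibility at $k=0$, so we can let $N\to\infty$.
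\end{proof}

\section{Discussion}
\label{sec:disc}
\subsubsection*{Relation to the original bound}
Let the noise be additive with $G\ne0$ and covariance $s\Sigma_0$, for a fixed $\Sigma_0\succ0$ of unit trace. Then $\Jav^\star$ has order $s$.
The estimate in~\cite{KZ} gives $\Jav/\Jav^\star=O(s^{-1/2})$.
Under their respective assumptions, Theorem~\ref{thm:linear} improves this to $O(1)$ for the same controller, and Corollary~\ref{cor}a) gives $1+O(s^{1/2})$ for Algorithm~\ref{alg}.
If the Jacobian is only continuous, the ratio still tends to one as $s\to0$ and $N\to\infty$.

\subsubsection*{Relation to small-noise expansions}
The leading term $\E[V_\infty(Gw)]$ depends on the whole distribution and on the global dynamics. In general, it is not the linear quadratic cost of the linearization. Uniformity over distributions also changes the attainable order: Proposition~\ref{prop:minimax} shows that the order $s^2$ of~\cite{messerer} does not extend to our setting.

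\subsubsection*{Limitations}
Properties \ref{P1}--\ref{P3} hold at every noise level for which the design is feasible, but~\eqref{eq:main} is informative only for small $s$, and we have not optimized its constant.
In that regime, the chance constraints do not affect the leading term of $\Jav^\star$, and the controller eventually acts as an input-constrained nominal MPC (Prop.~\ref{prop:inactive}). It does so without knowing the threshold $s_0$.
Constraint violations may be larger or more frequent than with $\tau\equiv0$, although their probability at each time stays at most $1-p$.
As in~\cite{KZ}, we assume global minimizers and a global terminal cost. The latter requires exponential stability under zero input.

\section{Examples}
\label{sec:ex}
The following two examples are solved analytically, and $p\in(0,1)$ is arbitrary.

\subsection{Cost without release times}
Consider $x^+=ax+u+w$ with $a\in(0,1)$, $x_0=0$, $\U=[-1,1]$, $\X=[-\frac12,\frac12]$, and $Q=R=1$. Let $w=\pm1$ with probability $s/2$ each, and $w=0$ otherwise.
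For $s\le(1-p)(1-a^2)/16$, all our assumptions hold with $V_\delta=(x-z)^2$, $\rho=a^2$, $\bar w=s$, $P=1/(1-a^2)$, $\bar\X_k=\{z\mid|z|\le\frac12-\sqrt{\sigma_k}\}$, and $\Xf=[-\frac14,\frac14]$.
\begin{proposition}
\label{prop:norelease}
For this system, the controller with $\tau\equiv0$ satisfies
\[
\liminf_{s\to0}\,\inf_{N\ge1}\frac{\Jav}{\Jav^\star}\ge\frac12\sum_{j\ge0}\big(a^j-\tfrac12\big)_+^2.
\]
The right side tends to infinity as $a\to1$.
\end{proposition}
\begin{proof}
The policy $u=-ax$ gives $x(k+1)=w(k)$. It meets the input and chance constraints, so $\Jav^\star\le2s$.
With $\tau\equiv0$, we have $|z(k)|\le\frac12$ and thus $x(k)^2\ge(|e(k)|-\frac12)_+^2$, where $e(k)=\sum_{j<k}a^jw(k-1-j)$.
The most recent nonzero disturbance is $w(k-1-j)$ with probability $s(1-s)^j$. Given this event and the sign of that disturbance, $e(k)$ has mean $\pm a^j$. Jensen's inequality gives
\[
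\E[x(k)^2]\ge\sum_{j<k}s(1-s)^j\big(a^j-\tfrac12\big)_+^2.
\]
Let $k\to\infty$, divide by $2s$, and let $s\to0$.
\end{proof}
Hence no sharper analysis can establish~\eqref{eq:main} for the controller of~\cite{KZ}. For Algorithm~\ref{alg} and fixed $a$, the same ratio tends to one as $s\to0$ and $N\to\infty$.

\subsection{Optimality of the exponent $3/2$}
Let $\psi$ be smooth and supported in $[-2,2]$, with $|\psi|\le2$ and $\psi(t)=t$ on $[-1,1]$. Subscripts now denote components, and $\psi_i:=\psi(x_i)$. Consider
\begin{align*}
x_i^+&=w_i\ \ (i=1,2,3),\quad x_4^+=\psi_1,\quad x_5^+=\psi_1u_1,\\
x_6^+&=\psi_4\sqrt{22-2\psi_5^2-u_2^2+u_2\zeta},\\
\zeta&:=(1+\psi_5)\psi_2+(1-\psi_5)\psi_3,
\end{align*}
with $\U=[-1,1]^2$, $Q=I$, $R=I$, $\X=\bar\X_k=\Xf=\R^6$, and $x(0)=0$.
The radicand is at least one, so the dynamics are smooth with bounded derivatives.
By their triangular structure, $M=\operatorname{diag}(1,1,1,\lambda,\lambda,\lambda^2)$ is a contraction metric with $\rho=\frac12$ for small $\lambda>0$.
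Thus Assumptions~\ref{asm:reg}--\ref{asm:smooth} hold with $P=2\lambda^{-2}M$ and linear $\omega$.
\begin{proposition}
\label{prop:minimax}
For this system, every $s\in(0,3]$, and every causal policy $\pi$, there is a sequence of zero-mean distributions, each with covariance $\Sw=\frac s3I$, for which
\[
\Jav^\pi\ge\Jav^\star+(s/3)^{3/2}.
\]
\end{proposition}
\begin{proof}
We use a two-point argument. Put $\epsilon=s/3$. Under $\mathcal Q_{+1}$, let the components be independent, with $w_1=\pm1$ with probability $\epsilon/2$ each, $w_2=\pm\sqrt\epsilon$ with probability $1/2$ each, and $w_3=\pm2$ with probability $\epsilon/8$ each. The remaining mass is at zero. The distribution $\mathcal Q_{-1}$ exchanges $w_2$ and $w_3$. Let $w(k)\sim\mathcal Q_{\vartheta(k)}$ for a sequence of signs $\vartheta$.

\textbf{Part I:} All signals are bounded. Up to bounded boundary terms, $\Lc_T^\pi$ equals $\sum_{k<T}(\|w(k)\|^2+c(k))$, where
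\begin{align*}
c(k):={}&u_1(k)^2+x_4(k+1)^2+x_5(k+1)^2\\
&+u_2(k+1)^2+x_6(k+2)^2.
\end{align*}
If $x_1(k)=0$, then $c(k)=u_1(k)^2+u_2(k+1)^2\ge0$.
For $k\ge1$, we have $x_1(k)=\pm1$ with probability $\epsilon$. In that case, with $b:=x_1(k)u_1(k)\in[-1,1]$,
\begin{align*}
c(k)&=23+u_2(k+1)\zeta(k+1),\\
|\zeta(k+1)|&=(1+\vartheta(k)b)\sqrt\epsilon.
\end{align*}
A policy that knows $\vartheta$ can take $b=\vartheta(k)$ and $u_2(k+1)=-\operatorname{sign}\zeta(k+1)$ in this case, and set both inputs to zero otherwise. Hence $\Jav^\star\le26\epsilon-2\epsilon^{3/2}$ for every $\vartheta$.

\textbf{Part II:} Fix $\pi$, and draw the signs independently and uniformly. Then $(x_1(k),b)$ is independent of $\vartheta(k)$, so $\E[c(k)]\ge\epsilon(23-\sqrt\epsilon)$ for $k\ge1$.
By the reverse Fatou lemma, the mean of $\Jav^\pi$ over $\vartheta$ is at least $26\epsilon-\epsilon^{3/2}$. Some sequence $\vartheta$ attains at least this mean.
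\end{proof}
The order in Corollary~\ref{cor}a) is therefore the best that a policy knowing only $\Sw$ can guarantee. This lower bound uses time-varying distributions, which Assumption~\ref{asm:noise} allows. It does not exclude better rates for controllers that learn a fixed distribution.

\section{Conclusion}
\label{sec:concl}
With the origin interior to its terminal set, the SMPC scheme of~\cite{KZ} has an average cost bounded linearly in the noise variance.
For contracting systems with additive noise, its nominal constraints can be suspended after large disturbances while keeping the same tightening and probability level.
With a locally Lipschitz Jacobian, an interior equilibrium input, and a logarithmic horizon, the cost is then within $O(s^{3/2})$ of the optimum. This order is optimal when only the covariance is known and the distributions may vary in time.
Our analysis does not give near-optimality at noise levels where the chance constraints are active in stationarity.

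\appendix[Terminal sets with empty interior]
Without Assumption~\ref{asm:term}\ref{td}, the order $\sqrt s$ in \cite[Thm.~2]{KZ} is attained. Let $\operatorname{sat}$ be the projection onto $[-1,1]$, and consider the Lipschitz system
\begin{align*}
x_1^+&=\tfrac14\operatorname{sat}(x_1)(1-u_1),\qquad x_2^+=w,\\
x_3^+&=(|x_2|-u_2^2)_+,\\
x_4^+&=u_1\big(1+\operatorname{sat}(|x_2|+|x_3|)\big).
\end{align*}
Take $\U=[-1,1]^2$, $Q=I$, $R=I$, $P=\operatorname{diag}(2,2,1,1)$, $N=2$, $\tau\equiv0$, $\X=\bar\X_k=\R^4$, and $\Xf=\{x\mid x_1=0\}$.
For $s\in(0,1]$, let $w=\pm\sqrt s$ with equal probability, and let $x(0)=(\sqrt s,\sqrt s,0,0)$.
\begin{proposition}
\label{prop:interior}
This example satisfies all conditions of Theorem~\ref{thm:linear} except Assumption~\ref{asm:term}\ref{td}, and $\Jav\ge\sqrt s$.
\end{proposition}
\begin{proof}
Assumption~\ref{asm:prs} holds with $\mathbb D_k=[-1,1]^4$. The set $\Xf$ is invariant, and $\Vf(g(x,0))\le x_1^2+x_2^2=\Vf(x)-\ell(x,0)$. Any plan that starts with $u_1=1$ is feasible.

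Suppose that $0<x_1(k)=z_1(k)\le\sqrt s$ and $|x_2(k)|=\sqrt s$, as is the case for $k=0$.
The terminal constraint requires $u_1=1$ in one of the two predicted steps.
If this happens in the first step, the cost is at least $\|x(k)\|^2+1+(1+\sqrt s)^2$.
The plan with inputs $(0,s^{1/4})$ and $(1,0)$ costs at most $\|x(k)\|^2+2+\sqrt s+s/16$, which is less.
Thus every minimizer has $u_1\ne1$ in the first step and $u_1=1$ in the second.

For such plans, the first value of $u_2$ does not affect feasibility. It enters the cost only through $u_2^2+c^2+(1+c)^2$, where $c=(\sqrt s-u_2^2)_+$. This expression is minimal exactly when $u_2^2=\sqrt s$.
Hence $\ell(k)\ge\sqrt s$. Since $u_1(k)\ne1$, the induction hypothesis holds again at time $k+1$.
\end{proof}

\end{document}
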